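# EXACT FACTORABLE FORMS FOR STRONGLY CONVEX ELEMENTARY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Every function given on a rectangle by a nonsingular elementary formula, and having a positive definite Hessian there, is shown to have a factorable form whose McCormick convex underestimator is the function itself. Near a single point the form can be given length $O(s+n^2)$, for a formula with $s$ operations in $n$ variables. It follows that a region in a rectangle defined by elementary inequalities with independent active gradients has a factorable description whose convex underestimating problem is exact for all but an arbitrarily small fraction of linear objectives.

## 1. Introduction

McCormick [13] assigns a convex underestimating function to every factorable form, and remarks that a function has more than one form. His procedure can lose accuracy even when the function is already convex. The question studied here is whether this loss belongs to the procedure or only to the form: can a convex function be rewritten so that the procedure returns it unchanged?

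For a fixed form with smooth ingredients, the error is known to decrease quadratically with the size of the rectangle [5]. Tawarmalani and Sahinidis [19] showed that factorable relaxations exploit convexity when it is exhibited by the usual composition rules. These rules also underlie disciplined convex programming [8], and they fail on many convex formulas as written [12]. The functions which the rules generate from functions of a single variable are the input convex networks of [3], and these approximate every convex function [6]. Exact representations were obtained by Helton and Nie [10] and Scheiderer [17] for smooth semialgebraic convex sets of positive curvature. Those representations use standard cones, but they require additional variables and exclude transcendental functions.

It is shown below that the answer is affirmative for every function which is built without singularities from arithmetic, exp, log, sin and arctan, and whose Hessian is positive definite on a rectangle. Such a function is *equal* to a finite composition of affine functions, sums, and increasing convex functions of one variable. No variables are added, although the functions of one variable depend on the function represented.

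Definitions are given in Section 2, and the main tool is developed in Section 3. Section 4 contains the representation theorem, and Section 5 a local version with a bound on the length. Nonconvex programs are treated in Section 6. Section 7 shows that neither hypothesis can simply be dropped, and Section 8 summarizes the results.

## 2. Factorable forms and convex chains

Let $B\subset E^n$ be a compact rectangle with nonempty interior. A *factorable form* of $f$ on $B$ is a list $X^1,\dots,X^N=f$ in which $X^j=x_j$ for $j\le n$, and each later $X^i$ is a sum of terms $T[X^p]$ and $U[X^p]\cdot V[X^{p'}]$ with $p,p'<i$. Each $X^p$ has an interval $[a_p,b_p]$ containing its values on $B$. The functions applied to $X^p$ are continuous on this interval and otherwise arbitrary. The *length* of the form is its number of terms.

The procedure of [13] computes convex $c^i$ and concave $C^i$ with $c^i\le X^i\le C^i$, starting from $c^j=C^j=x_j$. A term $T[X^p]$ is underestimated by

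$$e_T[\operatorname{mid}\{c^p,C^p,z_{\min}\}], \tag{1}$$

where $e_T$ is the convex envelope of $T$ on $[a_p,b_p]$, $z_{\min}$ is a minimizer, and mid selects the middle value. A product is underestimated by

$$\max\{\overline V U+\overline U V-\overline U\,\overline V,\ \ \underline V U+\underline U V-\underline U\,\underline V\}. \tag{2}$$

Here the bars denote the extreme values of $U$ and $V$ on their intervals. Each occurrence of $U$ or $V$ is replaced by its underestimator if its coefficient is nonnegative, and by its overestimator otherwise. Overestimators are obtained symmetrically. The form is *exact* if $c^N=f$ on $B$.

A function is *elementary* on $B$ if it is obtained from constants and variables by finitely many additions, multiplications and applications of exp, log, sin and arctan, every argument of log being positive on $B$. Quotients, real powers and the other trigonometric functions are thereby included, away from their singularities. The same definition is used on an interval.

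### Convex chains

A *convex chain* on $B$ is a list of functions beginning with $x_1,\dots,x_n$, in which every later member is obtained from earlier members $P,Q$ by one of these steps:

(i) $\alpha P+\beta Q+\gamma$, where $P$ and $Q$ are variables or were themselves obtained by (i);

(ii) $\alpha P+\beta Q+\gamma$, where $\alpha,\beta\ge0$;

(iii) $T[P]$, where $T$ is elementary on $P(B)$ and $T'\ge0$, $T''\ge0$ there.

Let $\mathcal C$ be the class of functions occurring in convex chains. Each $T$ is continued outside $P(B)$ along its tangent lines. A chain with $L$ steps is then a factorable form of length at most $2L$, without products. The following is the standard composition rule (compare [8, 19]).

**Lemma 1.** *A convex chain is an exact form on every subrectangle of $B$, for every valid choice of the intervals $[a_p,b_p]$. This remains true if* (iii) *admits all convex nondecreasing functions on $E^1$.*

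**Proof.** Members obtained by (i) satisfy $c=C=X$. Every other term is $T[X^p]$ with $T$ convex and nondecreasing, so that $e_T=T$. Suppose $c^p=X^p$. If $z_{\min}\le X^p$, the middle value in (1) is $X^p$. Otherwise it lies in $[X^p,z_{\min}]$, where $T$ is constant. In both cases (1) equals $T[X^p]$. ∎

Throughout the paper, $q(x)=x_1^2+\dots+x_n^2$.

**Example 1.** The function $f=\log(1+q)$ is convex on $[-\frac13,\frac13]^2$. As written, it receives the underestimator $\frac92\log\frac{11}{9}\cdot q\approx0.903\,q$. Let $\ell_1,\dots,\ell_4$ be $x_1$, $x_2$ and $(x_1\pm x_2)/\sqrt2$. Then $\sum\ell_i^2=2q$ and $\sum\ell_i^4=\frac32q^2$, so

$$f=T[q]+\sum_{i=1}^4S[\ell_i],\qquad T(z)=\log(1+z)-z+\tfrac12z^2,\quad S(z)=\tfrac12z^2-\tfrac13z^4 .$$

Here $T$ is convex and nondecreasing for $z\ge0$, and $S$ is convex for $|z|\le\frac12$. Since $|\ell_i|<\frac12$, this form is exact.

## 3. Procedure for controlling sums and products

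Write $u\preceq v$ when $v-u\in\mathcal C$. This relation is transitive. Such inequalities may be added and multiplied by nonnegative constants, and affine terms in them may be ignored.

A convex elementary function of an affine argument belongs to $\mathcal C$, since a linear function can be added to make it nondecreasing and then subtracted. In particular $\mathcal C$ contains all positive semidefinite quadratic forms, and

$$A\cos(\omega\cdot x+\theta)\preceq\tfrac12|A|(\omega\cdot x)^2\preceq\tfrac12|A|\,|\omega|^2q. \tag{3}$$

Choose $K$ so that $Kz^2-z^4$ is convex on the ranges of all $x_j\pm x_k$. Then

$$12x_j^2x_k^2=(x_j+x_k)^4+(x_j-x_k)^4-2x_j^4-2x_k^4\preceq 2K(x_j^2+x_k^2).$$

Summation over $j$ and $k$ gives a constant $\kappa_0$, and a chain of $O(n^2)$ steps, showing that

$$(q+1)^2\preceq\kappa_0q. \tag{4}$$

A number $M>0$ is said to *control* $u$ if

$$|u|\le M\ \text{ on }B,\qquad u\preceq Mq,\qquad -u\preceq Mq,\qquad u^2\preceq M^2q. \tag{5}$$

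A chain *certifies* this if it contains $Mq\pm u$ and $M^2q-u^2$. If $M$ controls $u$, so does every larger number, and $|\lambda|M$ controls $\lambda u$ for $\lambda\ne0$. Constants, variables and $q$ are all controlled.

The next lemma is patterned on the calculus of differences of convex functions [9], and on the fact that the elements bounded with respect to a quadratic module form a ring (see [15]). The last condition in (5) is what allows such an argument to be carried out inside $\mathcal C$.

**Lemma 2.** *There is a constant $\kappa$, depending only on $B$, with the following properties.*

(a) *If $M$ controls $u$ and $v$, then $\kappa M$ controls $u+v$.*

(b) *If $M\ge1$ controls $P\in\mathcal C$, and $S$ is elementary on $P(B)$ with $|S|,|S'|,|S''|\le\sigma$ there, where $\sigma>0$, then $8M^2\sigma$ controls $S[P]$.*

(c) *If $M$ controls $u$ and $M'$ controls $v$, then $\kappa MM'$ controls $uv$.*

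*Suppose a chain contains $q$ and $\kappa_0q-(q+1)^2$, certifies the hypotheses, and in case* (b) *contains $P$. Then the conclusion can be certified in a number of further steps bounded by an absolute constant.*

**Proof.** (a) Take $M=1$ and put $w=(u-v)/2$. The functions $q+1\pm w$ are nonnegative members of $\mathcal C$. The mean of their squares, $(q+1)^2+w^2$, is therefore in $\mathcal C$. By (4), $-w^2\preceq\kappa_0q$, and so

$$(u+v)^2=2u^2+2v^2-4w^2\preceq4(1+\kappa_0)q.$$

The other conditions in (5) follow by addition.

(b) Take $\sigma=1$ and let $H$ be any of $S$, $-S$, $S^2$. Then $|H'|\le2$ and $|H''|\le4$, so $2z^2+(4M+2)z-H(z)$ is admissible in step (iii) on $P(B)$. Hence

$$H[P]\preceq2P^2+(4M+2)P\preceq8M^2q,$$

which gives (5) with the constant $8M^2$.

(c) Take $M=M'=1$. The functions $P=q+u$ and $Q=q+v$ belong to $\mathcal C$ and are controlled by (a). Now $uv=PQ-Pq-Qq+q^2$. Each of these products is a linear combination of squares of controlled members of $\mathcal C$, as in $2PQ=(P+Q)^2-P^2-Q^2$. Apply (b) to the squares and (a) to the sums, and enlarge $\kappa$.

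Each construction uses a fixed number of steps. ∎

Let $\|u\|$ be the infimum of the numbers controlling $u$. Let $\mathcal N$ be the class of functions $u$ on $B$ for which there are polynomials $p_k$ with $\|u-p_k\|\to0$.

By (a) and (c), every member of $\mathcal N$ is controlled, and addition and multiplication are continuous for $\|\cdot\|$. Thus $\mathcal N$ is closed under sums, products and $\|\cdot\|$-limits. Moreover,

$$P\in\mathcal C\cap\mathcal N,\quad S\text{ elementary on }P(B)\quad\Longrightarrow\quad S[P]\in\mathcal N. \tag{6}$$

Indeed, take polynomials $S_k$ converging to $S$ on $P(B)$ together with two derivatives. Then $S_k[P]\in\mathcal N$, and $\|S[P]-S_k[P]\|\to0$ by (b).

## 4. On constructing exact forms for elementary functions

The method is to approximate by a member of $\mathcal C$ and then absorb the error exactly into a small multiple of $q$. For a rectangle $W$, let $|g|_W$ be the largest absolute value on $W$ of the partial derivatives of $g$ of orders $0,\dots,n+3$. The use of Fourier coefficients in the next lemma follows Barron [4].

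**Lemma 3.** *If $B\subset\operatorname{int}W$, there is $\kappa_W>0$ such that $g\preceq\kappa_W|g|_W\,q$ for every polynomial $g$.*

**Proof.** Assume $g\neq0$. Let $\chi(x)=\prod_j\chi_j(x_j)$ be smooth and supported in $\operatorname{int}W$, with $\chi_j=1$ on the $j$-th side of $B$. Expand $\chi g$ in a Fourier series on $W$, and let $g_k$ be the sum over multi-indices in $\{-k,\dots,k\}^n$.

The coefficient of frequency $\omega\ne0$ is at most a constant times $|g|_W|\omega|^{-n-3}$, and $\sum|\omega|^{-n-1}$ converges. By (3), $g_k\preceq\kappa'|g|_Wq$ with $\kappa'$ independent of $g$ and $k$.

For a monomial $\prod x_j^{d_j}$, the partial sum is the product of the partial sums of the functions $\chi_j(x_j)x_j^{d_j}$. On the $j$-th side of $B$ these converge to $x_j^{d_j}$ together with two derivatives. By Lemma 2(b) with $P=x_j$, they converge in $\|\cdot\|$. Continuity of sums and products gives $\|g-g_k\|\to0$. For large $k$, therefore, $g-g_k\preceq|g|_Wq$. Take $\kappa_W=\kappa'+1$. ∎

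**Lemma 4.** *A polynomial $p$ with positive definite Hessian on $B$ belongs to $\mathcal C$.*

**Proof.** Choose $\gamma>0$ and rectangles $W,W'$, with $B\subset\operatorname{int}W$ and $W\subset\operatorname{int}W'$, so that $g=p-\gamma q$ is convex on $W'$. It suffices to find a polynomial $h\in\mathcal C$ with $|h-g|_W\le\gamma/\kappa_W$. Lemma 3 then gives $h-g\preceq\gamma q$, that is, $p-h\in\mathcal C$.

On $W'$, $g$ is a uniform limit of maxima of finitely many affine functions $\ell_i$. As in [6], such a maximum is computed by

$$m_1=\ell_1,\qquad m_i=\ell_i+\max\{m_{i-1}-\ell_i,0\}.$$

Replace $\max\{z,0\}$ by its Bernstein polynomials on a sufficiently large interval. These are convex and nondecreasing there and converge uniformly. Thus there are polynomials $h_k$, given by convex chains on $W'$, which converge uniformly to $g$ on $W'$.

Let $\varphi\ge0$ be smooth, of integral one, and supported so near the origin that $W-\operatorname{supp}\varphi\subset W'$ and $|g*\varphi-g|_W<\gamma/\kappa_W$. Placing the derivatives on $\varphi$ shows that $|h_k*\varphi-g*\varphi|_W\to0$. For fixed $k$, the Riemann sums of

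$$(h_k*\varphi)(x)=\int\varphi(z)h_k(x-z)\,dz$$

converge in $|\cdot|_W$. Each is a nonnegative combination of small translates of $h_k$, hence a polynomial in $\mathcal C$. A sufficiently fine sum, for sufficiently large $k$, serves as $h$. ∎

**Lemma 5.** *A twice continuously differentiable $u\in\mathcal N$ with positive definite Hessian on $B$ belongs to $\mathcal C$.*

**Proof.** Let the eigenvalues of $\nabla^2u$ be at least $6\epsilon>0$, and choose a polynomial $p$ such that $\epsilon$ controls $u-p$. Since $\epsilon q-u+p$ is convex, the eigenvalues of $\nabla^2(p-\epsilon q)$ are at least $2\epsilon$. In

$$u=(p-\epsilon q)+(\epsilon q+u-p),$$

the first summand is in $\mathcal C$ by Lemma 4 and the second by (5). ∎

Statement (6) applies only to convex arguments. The addition theorems of the elementary functions remove this restriction.

**Lemma 6.** *Every function elementary on $B$ belongs to $\mathcal N$.*

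**Proof.** Since $\mathcal N$ is an algebra containing the polynomials, it suffices to treat the four functions applied to an elementary $u\in\mathcal N$. Put $Q=Mq+2$, with $M$ large. Then $Q\in\mathcal C\cap\mathcal N$.

*Exponential and sine.* By (5), $P=u+Q\in\mathcal C\cap\mathcal N$. Apply (6) in

$$e^u=e^Pe^{-Q},\qquad \sin u=\sin P\cos Q-\cos P\sin Q.$$

*Logarithm.* Let $u>0$. For large $M$, $\log u+Q$ has a positive definite Hessian, and hence so has its exponential $P=ue^Q$. Since $P\in\mathcal N$, Lemma 5 gives $P\in\mathcal C$. By (6), $\log u=\log P-Q\in\mathcal N$. It follows also that all real powers of $u$ are in $\mathcal N$.

*Arctangent.* Let $\theta=\arctan u$. Choose $M$ so that $\theta+Q$, which is positive, has a positive definite Hessian. Choose $d=2^k$ so that $(\theta+Q)/d$ and $Q/d$ are less than $\pi/2$. Repeated use of

$$\tan(\theta/2)=u/(1+\sqrt{1+u^2})$$

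shows that $v=\tan(\theta/d)\in\mathcal N$. Also $t=\tan(Q/d)\in\mathcal N$ by (6). Therefore

$$P=\tan\frac{\theta+Q}{d}=\frac{v+t}{1-vt}\in\mathcal N,$$

the denominator being positive. On $(0,\pi/2)$ the tangent is convex with positive derivative, so $P$ has a positive definite Hessian. Lemma 5 and (6) give $\theta=d\arctan P-Q\in\mathcal N$. ∎

**Theorem 1.** *If $f$ is elementary on the rectangle $B$ and its Hessian is positive definite at every point of $B$, then $f$ is a member of a convex chain. In particular, $f$ has a factorable form without product terms which is exact on $B$ and on every subrectangle.*

**Proof.** Apply Lemmas 6, 5 and 1 in this order. ∎

### Comment

Let $f$ be elementary but not convex, and choose $\alpha>0$ so that $f+\alpha q$ has a positive definite Hessian on $B$. Adding the terms $-\alpha x_j^2$ to a chain for $f+\alpha q$ gives a form of $f$. On each subrectangle $\prod[a_j,b_j]$ its underestimator is

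$$f(x)+\alpha\sum_j(x_j-a_j)(x_j-b_j).$$

Thus, for this fixed $\alpha$, all the $\alpha$BB underestimators of [1] are produced by McCormick's procedure from one form.

## 5. Short forms in the neighborhood of a point

The preceding proof gives no bound on the length. Locally, Taylor's formula can replace the approximation arguments, and each operation then costs a bounded number of steps.

**Theorem 2.** *Let $f$ be elementary near $x^*$, given by a list of $s$ operations, and let $\nabla^2f(x^*)$ be positive definite. On every sufficiently small cube centered at $x^*$, $f$ is a member of a convex chain with $O(s+n^2)$ steps. The implied constant is absolute.*

**Proof.** Substitute $x=x^*+r\xi$ and apply Section 3 to functions of $\xi\in[-1,1]^n$. All statements below concern sufficiently small $r>0$. Begin with a chain of $O(n^2)$ steps which establishes (4) and certifies control of the variables.

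Call a function $u$ *expanded* if

$$u=u_0+ru_1+r^2u_2+r^3u_3$$

with the following properties:

- $u_0,u_1,u_2$ are homogeneous polynomials of degrees $0,1,2$, independent of $r$;
- $u_1$ is a variable or has been obtained by step (i);
- the chain certifies that $u_1,u_2,u_3$ are controlled by a number independent of $r$.

Constants and the $x_j$ are expanded. By Lemma 2, sums and products of expanded functions become expanded after a bounded number of steps, because the new coefficients are fixed polynomials in $r$ and the old coefficients. Two more constructions have bounded cost.

(A) *If $u$ is expanded and the chain contains $u_2-\gamma q$, with $\gamma>0$ independent of $r$, then $u$ can be added to the chain.* If $M$ controls $u_3$ and $rM\le\gamma$, this follows from

$$u=u_0+ru_1+r^2\big[(u_2-\gamma q)+(\gamma-rM)q+r(Mq+u_3)\big].$$

(B) *If $u$ is expanded and belongs to the chain, and $S$ is elementary near $u_0$, then $S[u]$ can be expanded.* The function $w=(u-u_0)/r$ is obtained by step (ii). It equals $u_1+ru_2+r^2u_3$, so it is controlled independently of $r$. Write

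$$S[u]=S(u_0)+S'(u_0)(u-u_0)+\tfrac12S''(u_0)(u-u_0)^2+r^3S_r[w].$$

By Taylor's theorem, the elementary function $S_r$ and its first two derivatives stay bounded on bounded intervals as $r\to0$. Lemma 2(b) therefore controls $S_r[w]$ independently of $r$.

Now let $u$ be any expanded function, and put $Q=Mr^2q$. Use the following identities, with the same $P$ for the exponential and the sine:

$$\begin{aligned}
P&=u+Q, & e^u&=e^Pe^{-Q},\quad \sin u=\sin P\cos Q-\cos P\sin Q;\\
P&=u(1+Q), & \log u&=\log P-\log(1+Q);\\
P&=(u+Q)/(1-uQ), & \arctan u&=\arctan P-\arctan Q.
\end{aligned}$$

In the second line $u_0>0$. In the third, the reciprocal is expanded by means of the first two lines. In each case $P$ is expanded with $P_2=u_2+\beta Mq$, where $\beta$ is $1$, $u_0$ or $1+u_0^2$.

For large $M$, independent of $r$, the certificate for $u_2$ supplies $P_2-q$ in one step. Then (A) puts $P$ in the chain, and (B), applied to $P$ and $Q$, expands the required function.

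After $O(s)$ further steps $f$ is expanded. Its quadratic part $f_2$ is positive definite, so for some $\gamma>0$ the form $f_2-\gamma q$ is a sum of $n$ squares of linear forms. This takes $O(n^2)$ steps, and (A) puts $f$ in the chain. Expressing $\xi$ through $x$ takes $n$ steps of type (i). ∎

## 6. Exact underestimating problems for nonconvex programs

A chain valid on a small cube can be extended to the whole space so that it stays close to its tangent plane.

**Lemma 7.** *Let $G$ belong to a convex chain on a cube $D$ centered at $x^*$, and let $\ell$ be its first-order Taylor polynomial at $x^*$. There are convex functions $G^\eta$ on $E^n$, for $\eta>0$, such that $G^\eta\le G$ on $D$, $G^\eta=G$ near $x^*$, and $G^\eta\to\ell$ uniformly on bounded sets as $\eta\to0$. Each has a form with the same number of steps which is exact on every rectangle.*

**Proof.** In each step $T[P]$, keep $T$ on the part of $P(D)$ within $\eta$ of $P(x^*)$, and continue it along its tangent lines. The resulting $T^\eta$ is convex and nondecreasing on $E^1$, and $T^\eta\le T$ on $P(D)$.

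By induction, each new member $P^\eta$ equals $P$ near $x^*$. It is also at most $P$ on $D$, since $T^\eta[P^\eta]\le T^\eta[P]\le T[P]$. As $\eta\to0$, $T^\eta$ tends to the tangent line of $T$ at $P(x^*)$, uniformly on bounded sets. The chain rule identifies the limit of $G^\eta$ as $\ell$. Exactness follows from Lemma 1. ∎

**Corollary.** *Let $f$ be elementary on $B$, given by $s$ operations, with positive definite Hessian at a point $x^*\in B$. Then $f$ has a form on all of $B$, of length $O(s+n^2)$, which is exact on every subrectangle lying in a fixed neighborhood of $x^*$, provided the range of the factor $|x-x^*|^2$ is recomputed for the subrectangle.*

**Proof.** Theorem 2 and Lemma 7 give a function $H$ with an exact form such that $H=f$ wherever $X=|x-x^*|^2\le2\tau$, for some $\tau>0$. Let $U$ be continuous, zero on $[0,\tau]$ and one on $[2\tau,\infty)$. Then

$$f=H+U[X]\cdot(f-H)\quad\text{on }B.$$

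On a subrectangle where $X\le\tau$, the extreme values and estimators of $U$ are zero, and so is (2). ∎

With this form, no subdivision is needed near a minimizer $x^*$ at which the Hessian is positive definite. The next result removes subdivision altogether for a family of objectives. Consider

$$(\mathrm A_y)\qquad\text{minimize } y\cdot x\quad\text{subject to } x\in R=\{x\mid g_j(x)\le0,\ j=1,\dots,m\}.$$

Here $R\ne\emptyset$, the constraints include the linear inequalities defining $B$, and the $g_j$ are elementary on $B$, with $s$ operations in all. In a factorable description of $R$, the constraints are imposed through the bounds $a_i\le X^i\le b_i$. The convex underestimating problem $(\mathrm P_y)$ of [13] replaces them by $c^i\le b_i$ and $C^i\ge a_i$. Its feasible region contains $R$.

Call $y$ *regular* if $(\mathrm A_y)$ has a unique solution and, at that point, the active gradients are linearly independent, their multipliers are positive, and the Hessian of the Lagrangian is positive definite on the subspace orthogonal to them.

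**Theorem 3.** *Let $Y$ be a compact set of regular vectors. Finitely many redundant factorable constraints, each of length $O(s+n^2)$, can be appended to the description of $R$ so that $(\mathrm P_y)$ and $(\mathrm A_y)$ have the same unique solution for every $y\in Y$.*

*If the active gradients are linearly independent at every point of $R$, then $Y$ can be chosen to contain all of the unit ball except a set of arbitrarily small measure.*

**Proof.** Fix $y^*\in Y$, with solution $x^*$, active set $J$ and multipliers $\lambda^*$. The implicit function theorem, used as in [7], gives continuous $x(y)\in R$ and $\lambda(y)$ for $y$ near $y^*$, equal to $x^*$ and $\lambda^*$ at $y^*$, with

$$g_j(x(y))=0\quad(j\in J),\qquad y+\sum_{j\in J}\lambda_j(y)\nabla g_j(x(y))=0. \tag{7}$$

For $\nu\in J$, let $\lambda^\nu$ be $\lambda^*$ with its $\nu$-th component increased by $\delta>0$. Form the augmented Lagrangians [11]

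$$G_\nu=\sum_{j\in J}(\lambda^\nu_jg_j+\rho g_j^2).$$

Fix $\rho$ so large that the Hessian at $x^*$ is positive definite when $\delta=0$. There is then a cube $D_0$ about $x^*$ on which $\lambda_j^*+\rho g_j\ge0$ for $j\in J$, and on which every $G_\nu$ has a positive definite Hessian for all small $\delta$. In particular $G_\nu\le0$ on $R\cap D_0$.

The first-order Taylor polynomial of $G_\nu$ at $x^*$ is

$$\ell_\nu(x)=(-y^*+\delta\nabla g_\nu(x^*))\cdot(x-x^*).$$

By strict convexity, $\ell_\nu<G_\nu\le0$ on $(R\cap D_0)\setminus\{x^*\}$. Since $x^*$ is the unique solution, $\delta$ can be fixed so small that $\ell_\nu<0$ also on the compact set $R\setminus\operatorname{int}D_0$.

Apply Theorem 2 to $G_\nu$ on a smaller cube $D$, and let $H_\nu=G_\nu^\eta$ as in Lemma 7. On $R\cap D$ one has $H_\nu\le G_\nu\le0$. On $R\setminus\operatorname{int}D$, $\ell_\nu$ is bounded above by a negative constant, so $H_\nu\le0$ there for small $\eta$. Thus $H_\nu\le0$ is a redundant constraint. Append it, giving its intermediate factors intervals valid on $B$. By exactness it appears unchanged in $(\mathrm P_y)$.

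The vectors $\lambda^\nu$ are linearly independent, and

$$\sum_\nu\lambda^*_\nu\lambda^\nu=\Big(\delta+\sum_\nu\lambda^*_\nu\Big)\lambda^*.$$

For $y$ near $y^*$, therefore, $\lambda(y)=\sum\mu_\nu\lambda^\nu$ with all $\mu_\nu>0$, and $H_\nu=G_\nu$ near $x(y)$. By (7), each $H_\nu$ vanishes at $x(y)$, and the convex function $y\cdot x+\sum\mu_\nu H_\nu(x)$ has zero gradient and positive definite Hessian there. Every other point $x$ feasible to $(\mathrm P_y)$ consequently satisfies

$$y\cdot x\ \ge\ y\cdot x+\sum_\nu\mu_\nu H_\nu(x)\ >\ y\cdot x(y).$$

Since $x(y)\in R$, it is the unique solution of both problems. Finitely many such neighborhoods cover $Y$. Appending all their constraints proves the first assertion.

For the second, it suffices to show that almost every $y$ is regular; the argument is standard (see [18]). For each nonempty $J$, the points of $R$ with active set $J$ form a manifold $M_J$ of dimension $n-|J|$, possibly empty. Consider the map

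$$(x,\lambda)\mapsto-\sum_{j\in J}\lambda_j\nabla g_j(x)$$

from $M_J\times E^{|J|}$ to $E^n$. Its critical values have measure zero by Sard's theorem, and so have the images of the sets $\lambda_j=0$.

For any other $y\neq0$, every solution has positive multipliers and a Lagrangian Hessian which is nonsingular on the tangent space. The second-order necessary condition makes it positive definite there. Finally, the solution is unique wherever the concave function $y\mapsto\min_R y\cdot x$ is differentiable, which is almost everywhere. ∎

Theorem 3 may be compared with the generic finite convergence of semidefinite relaxations of polynomial programs [14]. It is an existence theorem: choosing the constraints uses knowledge of the global solutions for finitely many objectives.

## 7. Two convex functions with no exact form

In this section arbitrary forms are allowed, including products and nonsmooth functions of one variable. Let $\mathcal C^*$ be the class of functions on $\operatorname{int}B$ generated from affine functions by sums, maxima of two functions, and compositions $T[P]$, where $T$ is convex and nondecreasing on an open interval containing the range of $P$.

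**Lemma 8.** *For every factorable form on $B$, all $c^i$ and $-C^i$ belong to $\mathcal C^*$.*

**Proof.** Expression (1) equals

$$e_T[\max\{c^p,z_{\min}\}]+e_T[\min\{C^p,z_{\min}\}]-e_T(z_{\min}).$$

The first summand is a convex nondecreasing function of $c^p\le b_p$. Either $c^p<b_p$ on $\operatorname{int}B$, or $c^p$ is constant. The second is treated likewise as a function of $-C^p$. Overestimators are symmetric, and (2) uses only sums, nonnegative multiples and a maximum. The assertion follows by induction. ∎

**Example 2.** The function $x_1^2/x_2$ is elementary and convex on $[1,2]^2$, with singular Hessian. It is affine along rays from the origin, but is affine on no disc. It has no exact form, because *a member of $\mathcal C^*$ which is affine along these rays in a disc is affine on a smaller disc.*

This is proved by induction. If a sum of convex functions is affine on a segment, so is each summand. A maximum equals one of its arguments on a smaller disc.

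For $T[P]$, suppose first that $T$ is affine near some value of $P$ on the disc. On a smaller disc, either $T[P]$ is constant or the induction hypothesis applies to $P$. Otherwise $T$ is strictly convex on the range of $P$, which forces $P$ to be constant along the rays. By induction $P$ is affine on a smaller disc. Its gradient is orthogonal to all the rays, so it is constant there.

**Example 3.** On $[-1,1]^3$ let

$$f=3q+[\max\{x_3-x_1x_2,0\}]^2 .$$

This function is factorable and has a Lipschitz gradient. The Hessian of the second term has eigenvalues at least $-4$ wherever it exists, so $f-q$ is convex. Nevertheless $f$ has no exact form.

Let $\Sigma$ be the surface $x_3=x_1x_2$ in $\operatorname{int}B$, with the measure given by $(x_1,x_2)$. At no point of $\Sigma$ does $f$ have a second-order Taylor expansion. It suffices to show that *each $P\in\mathcal C^*$ has such an expansion at almost every point of $\Sigma$ where it is differentiable.* Two facts are needed.

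*First, the boundary of a convex set meets $\Sigma$ in a null set.* At a common point, a supporting affine function restricts on $\Sigma$ to a nonzero expression $\alpha h_1+\beta h_2+\gamma h_1h_2$ in the increments of $x_1,x_2$. This takes each sign on a set of density $\frac12$. The intersection therefore has no density point.

*Second, if $P$ is convex and $Z\subset E^1$ is a Borel null set, then $P$ is locally constant at almost every point of $\Sigma\cap P^{-1}(Z)$.* The curves $x_1=\text{const}$ and $x_2=\text{const}$ on $\Sigma$ are segments. Along each, $P$ is locally bi-Lipschitz away from its minimizers. Almost every point in question thus satisfies

$$P(x)=m_1(x_1)=m_2(x_2),$$

where $m_1,m_2$ are the infima along the two segments. By Fubini's theorem, the common value is almost always one of the countably many values $t$ which $m_2$ takes on a set of positive measure. By the first fact, almost every such point is interior to $\{P\le t\}$. It is then a local maximizer, and $P$ is constant near it.

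The assertion now follows by induction. If a sum of convex functions is differentiable, so is each summand.

For $T[P]$, let $Z$ consist of the points where $T$ has no second-order expansion, together with the right endpoint of the interval where $T'=0$. This is a null set, so by the second fact the points with $P(x)\in Z$ may be disregarded. At the others, either $T$ is constant near $P(x)$, or $T'(P(x))>0$. In the latter case $P$ is differentiable whenever $T[P]$ is, and the expansions compose.

For $\max\{P,Q\}$, only points with $P=Q$ matter. Differentiability of the maximum there forces $\nabla P=\nabla Q$. Almost every point of $\Sigma$ with these equalities is a density point of such points, at which $P$ and $Q$ have expansions with matrices $H_P$ and $H_Q$. The gradient of a convex function inherits the corresponding first-order expansion, by [16, Theorem 24.5] applied to its second-order difference quotients. Hence $H_P-H_Q$ annihilates the tangent plane of $\Sigma$. It has rank at most one and is semidefinite, so the maximum has a second-order expansion.

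## 8. Summary

For an elementary function with positive definite Hessian on a rectangle, any gap left by McCormick's procedure can be removed by changing the factorable form. Near one point this increases the length by a constant factor and an additive $O(n^2)$. Under linear independence of the active gradients, the local construction makes the first underestimating problem of a nonconvex elementary program exact for all but an arbitrarily small fraction of linear objectives. The representation can fail when the Hessian is singular, and when a piecewise quadratic function is admitted in the formula.

No bound has been obtained on the length in Theorem 1 or on the number of constraints in Theorem 3. Deciding convexity over a rectangle is NP-hard [2], so an efficient global construction seems unlikely. It remains open whether Theorem 1 extends to formulas containing other analytic functions, such as the normal distribution function considered in [13].
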